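# Asymptotically Exact Maximin Shares for Goods Under Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of indivisible goods to $n$ agents with additive valuations, where the goods are divided into categories and thresholds common to all agents limit how many goods a bundle may take from each category. The best known guarantee for the *maximin share* (MMS) in this setting tends to $1/2$ as $n$ grows. We show that the true guarantee tends to $1$. For every $\varepsilon>0$, every instance with at least $n_\varepsilon$ agents has a $(1-\varepsilon)$-approximate MMS allocation. The number $n_\varepsilon$ is independent of the goods, the number of categories and the thresholds, although our proof gives no explicit bound on it. For every fixed $\varepsilon$ and any number of agents, we also give a randomized algorithm that, in polynomial expected time, comes within $\varepsilon$ of the best ratio $\alpha\le1$ attainable in the given instance. The existence result does not extend to all matroids: under graphic matroid constraints, with goods allowed to remain unallocated, no ratio above $3/4$ can be guaranteed for any even $n$.

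## 1 Introduction

When indivisible goods are shared, it is often impossible to give everyone a proportional part of their total value. The *maximin share* (MMS) of Budish [5] is a more modest benchmark. It is the value an agent can secure by dividing the goods into $n$ bundles and keeping the worst. Even this cannot always be given to all agents at once [18], so one asks what fraction of it can be guaranteed.

In many applications, only some bundles are permitted. A food bank, for example, may stock thousands of kinds of products and limit the number of units of each kind that a household may receive. Biswas and Barman [3] formalized such rules as *cardinality constraints* and proved a guarantee of $1/3$. Li and Vetta [19] raised it to $11/30$. Hummel and Hetland [14] obtained $n/(2n-1)$ in polynomial time and showed that the ratio $\sqrt n/(2\sqrt n-1)$ is always attainable.

Hummel and Hetland also identified an obstacle to doing better. Without constraints, one may assume that all agents rank the goods in the same order [4]. With constraints, this reduction works only inside each category, and the agents may disagree completely about where the valuable goods are. It is natural to ask whether this disagreement forces a constant loss. We show that with many agents it does not.

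### 1.1 Contributions

All our results concern goods and additive valuations. The main one, Theorem 1, states that $(1-\varepsilon)$-approximate MMS allocations exist under arbitrary cardinality constraints once the number of agents exceeds a bound that depends only on $\varepsilon$. In particular, there may be far more categories than agents.

The proof replaces the common order by a weaker structure that always exists. We compress each agent's MMS partition into a bounded number of *templates*, and let each agent draw one at random. Allocating the goods then becomes a matching problem. Every set on which Hall's condition is nearly tight turns out to be close to one of a bounded number of sets. We control the demand on these sets, exactly where necessary, by correcting a small fraction of the draws.

The construction is also algorithmic. Theorem 2 gives a polynomial-time approximation scheme (PTAS) for the MMS of a single agent, which Hummel and Hetland noted was missing. Theorem 3 gives a randomized algorithm that, for any number of agents, comes within a fixed $\varepsilon$ of the best ratio $\alpha\le1$ of the instance. Every existence guarantee for this setting is therefore attainable, up to $\varepsilon$, in polynomial expected time.

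Finally, Theorem 4 shows that a constant loss does persist under more general matroid constraints, in the model of Li and Vetta.

### 1.2 Related Work

Without constraints, the ratio that can be guaranteed for all $n$ lies between $7/9$ [12] and $20/21$ [8]. The work closest to ours is that of Feige and Grinberg [9] and Lin et al. [20], who independently proved that the unconstrained ratio tends to $1$, with explicit rates. Feige and Grinberg match parts of different MMS partitions when there are few types of items, and Lin et al. balance item counts using the Steinitz lemma. We also need exact balancing, but must first find out what to count, since the number of types of goods grows with the number of categories. A loss of $\Omega(1/\log n)$ is unavoidable even without constraints [10].

For a single category, Hummel and Hetland obtained $2/3$. Kinoshita and Igarashi [16] improved this to $2n/(3n-1)$ and allowed lower quotas, retaining $n/(2n-1)$ for several categories. For hereditary set systems, Hummel [13] proved a guarantee of $1/2$ and an upper bound of $2/3$. Approximation schemes are known for the unconstrained MMS value [23] and for makespan minimization with unit thresholds [6, 11]. Our separation of large and small goods follows that tradition. The use of a lattice to describe divisibility obstacles is borrowed from hypergraph matching [15].

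## 2 Preliminaries

An instance has $n$ agents, a set $M$ of $m$ goods, and nonnegative additive valuations $v_i$. The goods are partitioned into categories $C_h$ with integer thresholds $k_h$, where $|C_h|\le nk_h$. A bundle $B$ is *feasible* if $|B\cap C_h|\le k_h$ for all $h$. A *feasible allocation* is a partition $(A_1,\dots,A_n)$ of $M$ into feasible bundles. The MMS of agent $i$ is
$$\mu_i=\max_{A\text{ feasible}}\ \min_t\, v_i(A_t),$$
and a feasible allocation is an *$\alpha$-approximate MMS allocation* if $v_i(A_i)\ge\alpha\mu_i$ for all $i$.

We use two simple facts throughout. Any $n$ disjoint feasible bundles extend to a feasible allocation. If $A$ and $B$ are feasible, then $A\cup B$ can be made feasible by deleting at most $|A|$ goods of $B$.

Call an instance *exact* if each agent has a feasible allocation in which she values every bundle at exactly $1$. Then $v_i(M)=n$, and no good is worth more than $1$. For existence results, it suffices to give every agent value $\alpha$ in exact instances. Indeed, we can scale each positive share to $1$ and then lower the values of goods. An agent with share $0$ can be given the valuation of an agent with a positive share. If there is no such agent, every feasible allocation will do.

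From now on, $1/\varepsilon$ is a fixed integer of at least $20$, and $R=85/\varepsilon$. Given disjoint sets $W_1,\dots,W_D$, called *blocks*, we write $W$ for their union. The *block vector* of a set $B$ is $(|B\cap W_j|)_{j\le D}$. The sum of the entries of such a vector $a$ is denoted $|a|$. For a vector $z$ indexed by goods, we write $z(F)=\sum_{g\in F}z(g)$ and $v_i(z)=\sum_g v_i(g)z(g)$.

Besides Hall's theorem, flow integrality and the usual tail bounds, we need three classical results.

- *Kőnig's theorem.* The edges of a bipartite multigraph of maximum degree $y$ split into $y$ matchings.
- *The sunflower lemma* [7]. Every sufficiently long list of sets of bounded size contains any prescribed number of members whose pairwise intersections all equal one set, the *kernel*.
- *The Beck–Fiala theorem* [2]. Vectors of $\ell_1$-norm at most $\Delta$ can be given signs, in polynomial time, so that their signed sum has $\ell_\infty$-norm at most $2\Delta$.

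## 3 Ordered Instances

An instance is *ordered* if all agents rank the goods within each category alike. Hummel and Hetland [14, Section 3] showed that one may sort each agent's values within each category. Disjoint feasible bundles for the sorted instance can be converted back, in polynomial time, with no loss to any agent. We use this reduction only for goods of small value, in the following variant of their bag filling.

**Lemma 1.** *Let $\lambda_1\ge\dots\ge\lambda_r\ge0$, and consider $r$ agents who value every good at most $w$. Suppose that, for every $t\le r$, each agent has $t$ disjoint feasible bundles of total value at least $\lambda_1+\dots+\lambda_t$. Then the agents can be numbered, and given disjoint feasible bundles, so that the $t$-th agent receives at least $\lambda_t-w$.*

*Proof.* Pad each category with worthless goods until it has at least $rk_h$ goods, and order the instance. Let $L_t$ consist of the goods of ranks $(t-1)k_h+1,\dots,tk_h$ in each category. Then
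$$v_i(L_1\cup\dots\cup L_t)\ge\lambda_1+\dots+\lambda_t\qquad\text{for all }i,t.$$
We show by induction on $r$ that these inequalities suffice, for any disjoint sets $L_t$ with exactly $k_h$ goods from each category.

If someone values $L_r$ at $\lambda_r-w$ or more, give it to her and apply induction. Otherwise, start with $B=L_r$ and turn it into $L_{r-1}$, then $L_{r-2}$, and so on, by single exchanges within categories. Stop as soon as someone values $B$ at $\lambda_r-w$ or more, and give it to her. This happens at $L_1$ at the latest, and at that moment everyone values $B$ below $\lambda_r$.

We have $B\subseteq L_s\cup L_{s+1}$ for some $s$. Replace these two sets by $(L_s\cup L_{s+1})\setminus B$. The inequalities for $t<s$ are unaffected. For $s\le t<r$, the first $t$ new sets are worth at least $\lambda_1+\dots+\lambda_{t+1}-\lambda_r\ge\lambda_1+\dots+\lambda_t$. ∎

The next lemma lets us serve a few agents, provided that we may select them from a large pool.

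**Lemma 2.** *For every $r$ and every vector $b\in\mathbb N^D$, there is a number $L$ with the following property. Suppose that each of $L$ agents has $r$ disjoint feasible bundles, each worth at least $\beta\le1$ to her, whose union has block vector at most $b$. Then $r$ of these agents can be given disjoint feasible bundles, each worth at least $\beta-2\varepsilon$ to its recipient, whose union has block vector at most $b$.*

*Proof.* Lower each agent's values so that her bundles are worth exactly $\beta$ and all other goods are worthless. Within her bundles, she marks the goods in $W$ and the $s$ most valuable other goods. Here $s$ is the smallest number for which every unmarked good is worth at most
$$w_s=\frac{\varepsilon}{(r+1)(|b|+s)+1}.$$
Her total value is at most $r$ and $\sum_s w_s$ diverges, so $s$ is bounded in terms of $\varepsilon$, $r$ and $b$.

By the sunflower lemma and the pigeonhole principle, we can find $r$ agents whose marked sets form a sunflower and who agree on:

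- the number $s$;
- the index of the bundle containing each good of the kernel;
- the block vector of the $t$-th bundle, for each $t$;
- the value of the unmarked part of the $t$-th bundle, rounded down to a multiple $\lambda_t$ of $\varepsilon$.

Remove $W$ and all goods marked by these agents. Each unmarked part loses at most $r(|b|+s)w_s$. Applying Lemma 1 to the remaining goods, we can match the agents to the indices $t$ so that the agent with index $t$ receives at least $\lambda_t-r(|b|+s)w_s-w_s$.

Give this agent the marked goods of her own $t$-th bundle as well, and restore feasibility by deleting at most $|b|+s$ of her other goods. Her value is at least $(\beta-\lambda_t-\varepsilon)+(\lambda_t-\varepsilon)$. Agreement on the kernel makes the bundles disjoint, and agreement on block vectors gives the bound $b$. ∎

## 4 Templates

A template describes many bundles for one agent, while postponing the choice of particular goods.

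**Definition 1.** A *template* of *size* $y$ for agent $i$ consists of pairwise disjoint sets $S_1,\dots,S_q$, called *slots*, and $T^1,\dots,T^y$, whose union $T$ is called the *dust*. We require that:

1. each slot has $y$ goods, and every *transversal*, consisting of one good from each slot, is feasible;
2. each $T^t$ is feasible, and each good in $T$ is worth at most $\varepsilon/(q+R)$ to $i$.

The *value* of the template is $\sum_l\min_{g\in S_l}v_i(g)+\min_t v_i(T^t)$.

The following observation is the reason that the number of categories does not affect the number of templates.

**Lemma 3.** *Let $S_1,\dots,S_q$ be disjoint sets of $y$ goods each, where $q\ge1$, whose union has at most $yk_h$ goods in each $C_h$. They split into $y$ disjoint transversals, which fall into at most $(2q)^q$ groups, such that every transversal using only goods from one group is feasible.*

*Proof.* Divide the given goods of $C_h$ into at most $k_h$ parts of size at most $y$. As long as two parts, from any categories, have at most $y$ goods together, merge them. There are $qy$ goods, so at most $2q$ parts remain.

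Regard each good as an edge between its set $S_l$ and its part. Kőnig's theorem splits these edges into $y$ matchings, each of which is a transversal. Group the matchings according to the parts they assign to $S_1,\dots,S_q$. A transversal from one group meets each part at most once, and so has at most $k_h$ goods in $C_h$. ∎

**Lemma 4.** *Suppose an agent has disjoint feasible bundles, each worth between $\beta$ and $2$, and all with block vector $a$. Their goods can be partitioned into at most $K$ templates of value at least $\beta-2\varepsilon$, with at most $K$ slots in total, whose sizes sum to the number of bundles. Each template has exactly $a_j$ slots inside $W_j$. Its dust and its other slots avoid $W$, and the goods in these other slots are worth at least $\delta$. The constants $K$ and $\delta>0$ depend only on $\varepsilon$ and $|a|$.*

*Proof.* In each bundle, list the goods in $W$, block by block. Continue with the other goods in decreasing order of value. Stop at the first length $q\ge|a|$ at which every unlisted good is worth at most $\varepsilon/(q+R)$. The divergence of the harmonic series bounds $q$, and thereby gives the lower bound $\delta$.

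Sort the bundles into boundedly many collections according to three data: the length $q$, the values of the listed goods rounded down to multiples of $\varepsilon/q$, and the value of the unlisted part rounded down to a multiple of $\varepsilon$. Within a collection, let $S_l$ consist of the $l$-th listed goods. Any transversal together with any unlisted part is worth at least $\beta-2\varepsilon$.

If $q=0$, the collection is already a template. Otherwise, apply Lemma 3, and make each group a template by giving it as many unlisted parts as it has transversals. ∎

Once every agent has a template, it is enough to allocate the dust fractionally. This follows from the next lemma, which is proved in the appendix.

**Lemma 5.** *Suppose each agent $i$ has some slots and a rational vector $z_i\ge0$. Assume that $z_i(C_h)\le k_h$ for all $h$, and that $z_i$ is supported on goods worth at most $w_i>0$ to her. Let $s(F)$ be the total number of slots contained in $F$, and suppose that*
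$$s(F)+\sum_i z_i(F)\le|F|\qquad\text{for every set }F\text{ of goods}.\tag{1}$$
*Then, in polynomial time and without using any good twice, each slot can be given one of its goods, and each agent $i$ a feasible subset of the support of $z_i$ worth at least $(1-\varepsilon)v_i(z_i)-Rw_i$.*

Condition (1) is hardest to meet on sets that resemble a union of slots for most agents. To describe these sets, suppose each agent has at most $K$ slots, pairwise disjoint. Define
$$d_i(F)=\min\{|F\triangle U|:U\text{ is a union of slots of }i\},\qquad d(F)=\frac1n\sum_i d_i(F).$$
Note that $d(G)\le d(F)+|F\triangle G|$.

The *ring* generated by some sets consists of $\emptyset$ and everything obtainable from them by unions and differences. Its minimal nonempty members are its *atoms*. Applying the same operations to $F_1,\dots,F_s$ and to $U_1,\dots,U_s$ produces sets that differ only inside $\bigcup_l(F_l\triangle U_l)$. In particular, $d(G)\le\sum_l d(F_l)$ for every $G$ in the ring generated by $F_1,\dots,F_s$.

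The next lemma is our substitute for a common order.

**Lemma 6.** *There is a list $F_1,F_2,\dots$ of at most $K$ sets, in nondecreasing order of $d$, with the following property. Let $\mathcal G_s$ be the ring generated by the first $s$ sets. If $F\subseteq M$ and exactly $s$ sets on the list satisfy $d(F_l)\le2d(F)$, then some $G\in\mathcal G_s$ satisfies*
$$|F\triangle G|\le\bigl(2(K+1)^2+1\bigr)\,d(F).$$

*Proof.* A *candidate* is a union of slots of a single agent. Having chosen $s$ sets, consider the candidates $U$ with $|U\triangle G|>(K+1)^2d(U)$ for all $G\in\mathcal G_s$. If there are none, stop. Otherwise, let $F_{s+1}$ be one with the smallest $d$. The family of eligible candidates shrinks, so the values $d(F_s)$ are nondecreasing.

Suppose that $K+1$ sets are chosen. By averaging $\sum_s d_i(F_s)/d(F_s)$, omitting terms with $d(F_s)=0$, we find an agent $i$ with $d_i(F_s)\le(K+1)d(F_s)$ for all $s\le K+1$. Let $U_s$ be a union of her slots nearest to $F_s$.

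If $U_s$ were in the ring generated by $U_1,\dots,U_{s-1}$, then $F_s$ would be within distance $\sum_{l\le s}d_i(F_l)\le(K+1)^2d(F_s)$ of a member of $\mathcal G_{s-1}$, contrary to its choice. Hence each $U_s$ strictly enlarges the ring, and so increases its number of atoms. This is impossible, as $K$ slots allow at most $K$ atoms.

Finally, every $F$ is within distance $d(F)$ of some candidate $U$, and then $d(U)\le2d(F)$. This candidate is no longer eligible after $s$ steps, since otherwise $F_{s+1}$ would exist and satisfy $d(F_{s+1})\le2d(F)$. The bound follows from the triangle inequality. ∎

## 5 MMS Results under Cardinality Constraints

Throughout this section, we consider an arbitrary sequence of exact instances with $n\to\infty$. We pass to subsequences freely. Thus each of finitely many nonnegative quantities may be taken to be either bounded or tending to infinity, and bounded integers may be taken to be constant. All claims are for sufficiently large $n$. Asymptotic bounds may depend on $\varepsilon$ and the subsequence, but they are uniform over agents, templates, goods and sets of goods.

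### 5.1 Blocks and Classes

Apply Lemma 4, with no blocks, to each agent's partition into bundles of value $1$. A resulting template $x$ of size $y_x$ has *mass* $p_x=y_x/n$. The masses of an agent's templates sum to $1$. We fix a largest one as her *main* template; its mass is at least $1/K$.

Apply Lemma 6, and let $\mathcal G$ be the ring generated by the whole list. Choose $t$ so that $d(F_s)$ is bounded for $s\le t$ and tends to infinity for $s>t$. Let $E_1,\dots,E_D$ be the atoms of $\mathcal G_t$, so that $d(E_j)=O(1)$.

A slot *follows* a set if more than half of its goods lie in that set. Let $U_{ij}$ be the union of the slots of agent $i$ that follow $E_j$. Then $|E_j\triangle U_{ij}|=d_i(E_j)$.

By a diagonal argument, we may assume that for each fixed $y$, the number of templates of size $y$, divided by $n$, converges to some $\pi_y$. Since $\sum_y\pi_y\le K$, there is a constant $Y_0$ with $\sum_{y>Y_0}\pi_y<1/10$. The block $W_j$ is obtained from $E_j$ by deleting every good that

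- lies outside $U_{ij}$ for more than $n/10$ agents $i$, or
- lies in a slot of size at most $Y_0$ for more than $n/10$ agents.

At most $10d(E_j)+10KY_0=O(1)$ goods are deleted. Therefore the numbers $e_i=\sum_j|W_j\triangle U_{ij}|$ satisfy $\sum_ie_i=O(n)$.

The goods in $\bigcup_j(W_j\triangle U_{ij})$ are *misplaced* for agent $i$. Apart from misplaced goods, her slots following $E_j$ lie inside $W_j$, while her other slots and her dust avoid $W$. We write $\omega=(|W_1|,\dots,|W_D|)$.

The *signature* $\sigma(x)$ of a template records, for each $G\in\mathcal G$, the number $\sigma_G(x)$ of its slots that follow $G$. The *type* of an agent is the signature of her main template. The *class* of $x$ is the pair $(\tau,\sigma(x))$, where $\tau$ is the type of its owner. There are boundedly many classes.

For a signature $\sigma$, let $a(\sigma)\in\mathbb N^D$ consist of the entries for $E_1,\dots,E_D$. For a class $c=(\tau,\sigma)$, let $a(c)=a(\sigma)$, and let $p(c)$ be its total mass. Since $|U_{ij}|$ differs from $|W_j|$ by at most $e_i$, a type $\tau$ with $N_\tau$ agents satisfies
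$$\sum_{c\text{ of type }\tau}p(c)\,a(c)=\frac{N_\tau}{n}\,\omega+O(1).\tag{2}$$

A class is *large* if $p(c)\to\infty$, and a type is *large* if $N_\tau\to\infty$. Every large class has a large type, and $(\tau,\tau)$ is large whenever $\tau$ is. Fix a type $\tau^*$ with $\Omega(n)$ agents.

Let $\Lambda\subseteq\mathbb Z^D$ be the lattice generated by the vectors $a(\sigma)-a(\tau)$, over all large classes $(\tau,\sigma)$. It describes the changes in demand that we can produce by moving agents between their own templates. All congruences below are modulo $\Lambda$.

**Lemma 7.** *There is a positive integer $\nu$ such that $\nu a(\tau)\equiv\nu a(\tau^*)$ for every large type $\tau$.*

*Proof.* Up to an element of the real span of $\Lambda$, the left side of (2) is $N_\tau a(\tau)+O(1)$. Thus $a(\tau)-\omega/n$ is at distance $o(1)$ from this span, and so is $a(\tau)-a(\tau^*)$. The latter is a constant integer vector. It therefore lies in the span, and some positive multiple of it lies in $\Lambda$. Take a common multiple over the large types. ∎

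### 5.2 Early Agents and Reserve Templates

We first serve a bounded number of agents, so as to remove the divisibility obstacle.

**Lemma 8.** *There are constants $r$ and $b\in\mathbb N^D$ with*
$$\omega-b\equiv(n-r)\,a(\tau^*)$$
*such that $r$ agents can be given disjoint feasible bundles, each worth at least $1-5\varepsilon$ to its recipient. The union $Z$ of these bundles has block vector at most $b$, and $v_i(Z)\le2r$ for every other agent $i$.*

*Proof.* Split each template of size $y$ into $y$ disjoint *rows*, each consisting of a transversal and one of the dust bundles. Every agent has $n$ rows. A row is *regular* if its class is large and it contains no misplaced good. A regular row of class $c$ has block vector $a(c)$.

Let agent $i$ have $r_i$ irregular rows, and let $b^i$ be the block vector of their union. Then $\sum_ir_i=O(n)$ and $|b^i|\le Kr_i+e_i$. By Markov's inequality and the pigeonhole principle, $\Omega(n)$ agents of type $\tau^*$ share the same constant values $r_i=r$ and $b^i=b$. Summing over the regular rows of one of them gives the congruence.

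Every row contains a feasible bundle worth at least $1-3\varepsilon$. Lemma 2 therefore provides $r$ agents and bundles with the required values and block vector.

If an unserved agent values one of these bundles at $2$ or more, delete one good from it and give the rest to her instead of its holder. It is still worth at least $1$ to her. Each such replacement shrinks $Z$, so the process ends, and then $v_i(Z)\le2r$ for all unserved agents. ∎

We call the agents served in Lemma 8 *early*. Each remaining agent has at most $2r/\delta$ goods of $Z$ in her slots. We next give her a template to use if her random draw turns out badly.

**Lemma 9.** *Every agent $i$ who is not early has a* reserve template *that avoids $Z$ and has size $\Omega(n)$, value at least $1-3\varepsilon$, and $O(1)$ slots. Its dust avoids $W$, and each slot either lies inside a block or avoids $W$. For some large class $c_i$ of type $\tau^*$, it has at most $a(c_i)_j$ slots inside $W_j$, for every $j$.*

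*Proof.* Take one of the $\Omega(n)$ agents with $r_i=r$ and $b^i=b$ in the preceding proof. Extend the transversals of her regular rows, together with $r$ empty bundles, to a feasible allocation. Delete $Z$ and the $|b|$ goods of $W$ that lie outside her regular rows. Each of the resulting bundles $Q_1,\dots,Q_n$ has block vector at most $a(c)$ for some large class $c$ of type $\tau^*$.

Any agent who is not early values these bundles at $n-O(1)$ in total. From each $Q_l$, repeatedly cut off a minimal set that she values at $1-\varepsilon$ or more. Each such set is worth less than $2$, and what remains of $Q_l$ is worth less than $1-\varepsilon$. We obtain at least $(\varepsilon n-O(1))/2$ disjoint feasible bundles. Apply Lemma 4 to those with the most frequent block vector, and take the largest template. ∎

### 5.3 Choosing the Templates

Let the integer $Y$ tend to infinity so slowly that:

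- $Y^2\le p(c)$ for every large class $c$, and $Y\le d(F_s)$ for $s>t$;
- fewer than $n/10$ templates have size in $(Y_0,Y]$;
- the templates of size at most $Y$ have total mass $o(Y)$.

Every sufficiently slow choice works. For the last condition, the mass is then $\sum_{y\le Y}y\pi_y+o(1)$, which is $o(Y)$ because $\sum_y\pi_y$ converges.

A template $x$ is *usable* if its owner is not early, its class is large, $y_x>Y$, and it contains fewer than $\varepsilon y_x$ misplaced goods. Templates failing the last condition have total mass at most $\sum_ie_i/(\varepsilon n)=O(1)$. Hence the unusable templates have total mass $o(Y)$.

To *clean* a usable template of size $y$, delete its misplaced goods and the goods of $Z$. Each slot keeps at least $y/2$ goods. The dust loses value at most $\varepsilon y\cdot\varepsilon/R+2r\le\varepsilon y$.

Let $u(g)$ be the fraction of agents who have $g$ in none of their slots, so that $u(F)\le d(F)$. Put
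$$\theta=Y^{-1/4},\qquad P=\{g:u(g)\le\sqrt\theta\}.$$
Each good of $P$ lies in slots of at least half the agents, so $|P|\le2Kn$.

For each $G\in\mathcal G$, we track five functions of a usable template $x$. Here $y$ is its size, $T$ is its dust, $S$ ranges over its slots before cleaning, and $\mathbf 1_S$ is an indicator vector:
$$f_1(x)=\sum_S\frac{|S\cap G|^2}{y^2}-\sigma_G(x),\qquad f_2(x)=\sum_S\frac{|S\cap G|}{y^2}\mathbf 1_S,\qquad f_3(x)=\sum_S\frac{\mathbf 1_S\mathbf 1_S^{\top}}{y^2},$$
$$f_4(x)=\frac{\text{number of slot goods deleted in cleaning}}{y},\qquad f_5(x)=\frac{|T\cap G\cap P|}{y}.$$
Write $\langle f\rangle=\sum_{x\text{ usable}}p_xf(x)$, and use Euclidean norms for both vectors and matrices. Each slot contributes at most $2\min(|S\cap G|,|S\setminus G|)/y\le1$ to $|f_1|$. A template with $q$ slots has $\|f_2\|^2\le q/y$ and $\|f_3\|^2=q/y^2$. Since $p_x=y/n$, we get
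$$\begin{gathered}\langle f_1^2\rangle\le2Kd(G),\qquad\langle\|f_2\|^2\rangle\le K,\qquad\langle\|f_3\|^2\rangle\le K/Y,\\ \langle f_4\rangle=O(1),\qquad\langle f_5\rangle\le u(G\cap P)\le d(G),\qquad\langle1/y\rangle\le K.\end{gathered}\tag{3}$$

Let $\Psi$ be the bounded list of nonnegative functions appearing inside the brackets in (3), over all $G\in\mathcal G$. Consider a large class $c=(\tau,\sigma)$ with $\sigma\ne\tau$. A template of this class is *movable* if both it and its owner's main template are usable and satisfy
$$\psi\le\Gamma\langle\psi\rangle/p(c)\qquad\text{for all }\psi\in\Psi.\tag{4}$$
The usable templates violating (4) have mass at most $|\Psi|p(c)/\Gamma$. Main templates have mass at least $1/K$, so at most $K|\Psi|p(c)/\Gamma+o(Y)$ agents have an unusable or violating main template. We fix the constant $\Gamma$ so large that the movable templates of each such class $c$ have mass at least $p(c)/2$.

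Now each agent independently draws one of her templates, choosing $x$ with probability $p_x$. Let $X$ be the set of usable templates drawn.

We *thin* their cleaned dust as follows. A template $x\in X$ keeps a good $g$ only if the sum of $1/y_{x'}$, over the templates $x'\in X$ with $y_{x'}\ge y_x$ and with $g$ in their cleaned dust, is at most $u(g)+\theta$. By considering the smallest template that keeps $g$, we see that
$$\sum_{x\text{ keeps }g}1/y_x\le u(g)+\theta.\tag{5}$$
Let $X_0$ consist of the templates in $X$ that lose at most a fraction $\varepsilon$ of their cleaned dust's value in thinning, and that satisfy $f_5\le\theta d(G)$ for every $G\in\mathcal G$.

**Lemma 10.** *With probability at least $1/2$, the following all hold, for every $G\in\mathcal G$.*

*(a) We have $\|\sum_{x\in X}f(x)-\langle f\rangle\|^2=O(\langle\|f\|^2\rangle)$ when $f$ is $f_1$, $f_2$, $f_3$ or the indicator of a large class. Also, $\sum_{x\in X}f_4(x)=O(1)$.*

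*(b) We have $|X_0|=n-o(Y)$ and $\sum_{x\in X_0}f_5(x)\le u(G\cap P)+O(\sqrt\theta)\,d(G)$.*

*(c) For every $g\in W\setminus Z$, the sum of $1/y_x$ over the templates in $X$ with $g$ in a cleaned slot is at least $1/8$.*

*(d) For every large class $c=(\tau,\sigma)$ with $\sigma\ne\tau$, there are $\Omega(p(c))$ agents who draw a movable template of class $c$, and $\Omega(p(c))$ owners of such templates who draw their main template.*

*Proof.* We apply Markov's and Chebyshev's inequalities a bounded number of times, with constants large enough that the total failure probability is below $1/4$. All other failure probabilities are $o(1)$.

(a) By independence, the expected squared deviation is at most $\langle\|f\|^2\rangle$. The claim about $f_4$ follows from (3).

(b) The expected number of unusable draws is $o(Y)$. For each $G$, the expected number of draws with $f_5>\theta d(G)$ is at most $1/\theta$. The sum of $f_5$ over the other usable draws has mean at most $u(G\cap P)$ and variance at most $\theta d(G)^2$.

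For thinning, condition on $x$ being drawn. The sum that decides whether $x$ keeps $g$ has mean at most $u(g)+1/y_x$ and variance at most $1/y_x$. So $g$ is lost with probability at most $4/(\theta^2y_x)$, and $x$ loses more than a fraction $\varepsilon$ of its dust's value with probability at most $4/(\varepsilon\theta^2y_x)$. The expected number of such templates is at most $4K/(\varepsilon\theta^2)=O(\sqrt Y)$.

(c) Let $g\in W_j\setminus Z$. By the choice of $W_j$ and $Y$, at least $7n/10$ agents have $g$ in a slot that follows $E_j$ and has size above $Y$. Only $o(n)$ templates of size above $Y$ are unusable, as their total mass is $o(Y)$. Hence $g$ lies in a cleaned slot of at least $n/2$ usable templates, all with different owners. Let $y(g)$ be a median of their sizes.

Those of size at least $y(g)$ contribute independent terms in $[0,1/y(g)]$, with total mean at least $1/4$. By the Chernoff bound, the claim fails for $g$ with probability at most $e^{-y(g)/32}$. A good with $y(g)\le y$ lies in at least $n/4$ slots of size at most $y$, so there are at most $4Ky$ such goods. The total failure probability is at most $\sum_{y>Y}4Ky\,e^{-y/32}=o(1)$.

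(d) The movable templates of class $c$ have mass at least $p(c)/2$, and thus at least $p(c)/2$ owners. The two counts are sums of independent indicators with means at least $p(c)/2$ and $p(c)/(2K)$, both of which tend to infinity. ∎

### 5.4 Correcting the Draws

Fix draws as in Lemma 10. From the owners of templates in $X_0$, discard fewer than $\nu$ of each large type, so that the number left of each type is divisible by $\nu$. Call those left *ordinary*. The $o(Y)$ agents who are neither early nor ordinary are *reserve agents*, and will use their reserve templates.

We next decide the number $n_c$ of ordinary agents who should use each large class $c$. Start with $n_c=\lfloor p(c)\rfloor$ for $c=(\tau,\sigma)$ with $\sigma\ne\tau$, and let $(\tau,\tau)$ account for the other ordinary agents of type $\tau$. Then $n_c=p(c)+o(Y)$. We want
$$\sum_{c\text{ large}}n_c\,a(c)+\sum_{i\text{ reserve}}a(c_i)=\omega-b.\tag{6}$$

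The left side is $\omega+o(Y)$ by (2). By Lemmas 7 and 8, it is congruent to $(n-r)a(\tau^*)\equiv\omega-b$. The two sides therefore differ by a vector of length $o(Y)$ in the fixed lattice $\Lambda$. Expanding this vector in a fixed lattice basis writes it as an integer combination of the generators, with coefficients $o(Y)$. Moving one unit from $n_{(\tau,\tau)}$ to $n_{(\tau,\sigma)}$ adds the generator $a(\sigma)-a(\tau)$ to the left side. We can thus achieve (6) while keeping $n_c=p(c)+o(Y)$.

By Lemma 10(a), the number of ordinary agents currently in class $c$ differs from $n_c$ by $O(\sqrt{p(c)})$. Go through the large classes $c=(\tau,\sigma)$ with $\sigma\ne\tau$, in increasing order of mass. Correct each count by switching ordinary agents between a movable template of class $c$ and their main template. Lemma 10(d) supplies enough agents, since only $O(\sqrt{p(c)})$ agents are reserve agents or have been switched before. The counts for the classes $(\tau,\tau)$ are then correct as well.

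Let $X'$ be the set $X$ after these switches. It still includes the usable draws of reserve agents, which will only enter upper bounds. For each class, the switches add or remove $O(\sqrt{p(c)})$ templates, all satisfying (4). This has two consequences.

- For $f\in\{f_1,f_2,f_3\}$, the triangle inequality shows that the sum of $f$ changes by $O(\langle\|f\|^2\rangle^{1/2})$.
- For $\psi\in\{f_4,f_5,1/y\}$, the sum of $\psi$ over all added and removed templates is $O(\langle\psi\rangle/Y)$.

In particular, the bounds on $f_1,\dots,f_4$ in Lemma 10(a) hold for $X'$. Moreover, since $n_c=p(c)+o(Y)$,
$$\sum_{x\in X'}\sigma_G(x)=\langle\sigma_G\rangle+o(Y)\qquad\text{for all }G\in\mathcal G.\tag{7}$$

Each ordinary agent now uses her cleaned template, with the dust thinned unless she was switched. Each reserve agent uses her reserve template. For an agent $i$ whose template has size $y$, let $z_i$ equal $(1-\varepsilon)/y$ on her dust and $0$ elsewhere. Then $z_i(C_h)\le k_h$.

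Put $\rho=\sum_iz_i/(1-\varepsilon)$. A reserve agent contributes $O(1/n)$ to each $\rho(g)$, and so $O(1)$ to $\rho(P)$. Together with (5), Lemma 10(b) and the bounds on the switches, this gives
$$\rho(g)\le u(g)+2\theta,\qquad\rho(G\cap P)\le u(G\cap P)+O(\sqrt\theta)\,d(G)+o(Y).\tag{8}$$

**Lemma 11.** *These slots and vectors satisfy (1) for every $F\subseteq M\setminus Z$.*

*Proof.* Write $d=d(F)$, and take $G$ from Lemma 6. Then $|F\triangle G|=O(d)$ and $d(G)=O(d)$. Below, $o(d)$ means $d$ times a factor that tends to zero uniformly in $F$.

*The dust.* Outside $P$, (8) gives $\rho(g)\le(1+2\sqrt\theta)u(g)$. On $P$, both $\rho(g)$ and $u(g)$ are at most $3\sqrt\theta$, so replacing $G$ by $F$ in the second part of (8) costs $o(d)$. Hence
$$\rho(F)\le u(F)+o(d)+o(Y).$$

*The slots.* Let $\phi(x)=\sum_S|S\cap F|^2/y_x^2$, summing over the slots before cleaning. If a slot loses $l$ goods in cleaning and is then contained in $F$, its term is at least $1-2l/y_x$. Reserve agents have $o(Y)$ slots in total. Thus
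$$s(F)\le\sum_{x\in X'}\bigl(\phi(x)+2f_4(x)\bigr)+o(Y).$$
With $\eta=\mathbf 1_F-\mathbf 1_G$, we have $\|\eta\|^2=O(d)$ and
$$\phi=\sigma_G+f_1+2\eta^{\top}f_2+\eta^{\top}f_3\,\eta.$$
By (7), Lemma 10(a) for $X'$, (3) and the Cauchy–Schwarz inequality,
$$s(F)\le\langle\phi\rangle+o(Y)+O(\sqrt d)+O(d/\sqrt Y)\le\langle\phi\rangle+o(d)+o(Y),$$
where the last step uses $\sqrt d\le\sqrt Y+d/\sqrt Y$. Every slot satisfies
$$\frac{|S\cap F|^2}{|S|}\le|S\cap F|-\tfrac12\min(|S\cap F|,|S\setminus F|).$$
Summing over all original slots and dividing by $n$ gives $\langle\phi\rangle\le|F|-u(F)-\frac12(d-u(F))$.

Combining the estimates, and using $u(F)\le d$, we get
$$s(F)+(1-\varepsilon)\rho(F)\le|F|-\varepsilon d+o(d)+o(Y).$$
A set violating (1) must therefore have $d=o(Y)$.

*Nearly tight sets.* Suppose $d=o(Y)$. Then $G\in\mathcal G_t$, so $|F\triangle W'|=o(Y)$ for some union $W'$ of blocks. Every slot in use has at least $Y/2$ goods, and either lies in a block or avoids $W$. Hence every slot contained in $F$ lies in $W'$. By (6) and Lemmas 8 and 9, at most $|W'\setminus Z|$ slots lie in $W'$. The dust avoids $W$ and $(1-\varepsilon)\rho(g)\le1$, so $\sum_iz_i(F)\le|F\setminus W'|$.

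If $W'\setminus Z\subseteq F$, these two bounds prove (1). Otherwise, choose $g\in W'\setminus(Z\cup F)$. Discarding the draws of reserve agents and performing the switches reduces the sum in Lemma 10(c) by $o(1)$. Each term is below $1/Y$, so $g$ lies in at least $Y/9$ slots in use. They all lie in $W'$, and none is contained in $F$. The left side of (1) is then at most
$$|W'|-Y/9+|F\setminus W'|\le|F|-Y/9+o(Y)\le|F|.\qquad∎$$

We can now prove the main result.

**Theorem 1.** *For every $\varepsilon>0$, there is a number $n_\varepsilon$ such that every instance of goods under cardinality constraints, with at least $n_\varepsilon$ additive agents, has a $(1-\varepsilon)$-approximate MMS allocation.*

*Proof.* It suffices to prove the ratio $1-7\varepsilon$ for exact instances. If the claim fails, there is a sequence of counterexamples with $n\to\infty$. Carry out the construction above on this sequence, and apply Lemma 5 to $M\setminus Z$.

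An agent with $q$ slots receives a feasible transversal and a feasible set of dust goods. Delete at most $q$ dust goods to make their union feasible. This deletion and the additive loss in Lemma 5 together cost at most $\varepsilon$.

An ordinary agent starts with a template of value at least $1-2\varepsilon$, and cleaning lowers the average value of its dust bundles by at most $\varepsilon$. Thinning, scaling and rounding each cost at most a factor $1-\varepsilon$. She therefore receives at least
$$(1-\varepsilon)^3(1-3\varepsilon)-\varepsilon\ge1-7\varepsilon.$$
The same bound holds for reserve agents by Lemma 9, and for early agents by Lemma 8. Extending the bundles to a feasible allocation gives a contradiction. ∎

## 6 Polynomial-Time Algorithms

Values are now rational numbers given in binary. The construction starts from MMS partitions, so we first show how to approximate these.

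**Theorem 2.** *For every fixed $\varepsilon>0$ and any agent $i$, a feasible allocation in which every bundle is worth at least $(1-\varepsilon)\mu_i$ to her can be found in deterministic polynomial time.*

*Proof.* We obtain the ratio $1-5\varepsilon$. The share is zero exactly when fewer than $n$ goods have positive value. Otherwise, it lies between the smallest positive value and $v_i(M)$. By trying a geometric sequence of polynomially many targets, we may assume that we know one in $[(1-\varepsilon)\mu_i,\mu_i]$. Scale this target to $1$, and cap the value of each good at $1$.

There are now $n$ disjoint feasible bundles worth between $1$ and $2$, so Lemma 4 gives at most $K$ templates. Enumerate their sizes, their numbers of slots, and the minimum value in each slot. Consider one such guess. For a template of size $y$ with $q$ slots, whose minimum values sum to $\beta$, we look for:

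- $y$ goods for each slot, each worth at least the guessed minimum;
- a dust set of goods worth at most $w=\varepsilon/(q+R)$ each, with total value at least $y(1-3\varepsilon-\beta)$.

The slots together must have at most $yk_h$ goods in each $C_h$, and so must the dust. All these sets, over all templates, must be disjoint.

For the correct guess, a solution exists even after dust values are rounded down to multiples of $\varepsilon/m$. Dynamic programming finds one by processing the goods category by category. The state records the size of each slot, the rounded value of each dust set, and each template's two counts for the current category. These are $O(K)$ counters of polynomial range.

Lemma 3 splits the slots of each template into $y$ feasible transversals. Its dust splits into $y$ feasible bundles, of which the best $t$ have at least a fraction $t/y$ of the value. Lemma 1, with identical agents, therefore gives $y$ feasible dust bundles, each at most $w$ below the average. Pair these with the transversals and restore feasibility. Each bundle is worth at least $1-3\varepsilon-(q+1)w\ge1-4\varepsilon$. Finally, extend the bundles to a feasible allocation. ∎

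For an instance $I$, let $\alpha^*(I)$ be the largest $\alpha\le1$ for which it has an $\alpha$-approximate MMS allocation.

**Theorem 3.** *For every fixed $\varepsilon>0$, there is a randomized algorithm with polynomial expected running time that, given any instance $I$ of additive goods under cardinality constraints, returns an $(\alpha^*(I)-\varepsilon)$-approximate MMS allocation.*

*Proof.* We obtain an error of at most $12\varepsilon$. Theorem 2 gives each agent a partition with minimum value $\hat\mu_i\ge(1-5\varepsilon)\mu_i$. Use these partitions to form an exact instance, as in Section 2.

Section 5 uses the sequence of instances only to select the integers $t,Y_0,Y,\nu,\Gamma,r$, the vector $b$, the type $\tau^*$ and the set of large classes. For an integer $H$, let $\mathcal A_H$ be the following algorithm. It tries every choice of these data in which the integers and the entries of $b$ are at most $H$. For each choice, it runs the construction, abandoning it if a step is impossible, and checks whether every agent receives $1-7\varepsilon$.

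For fixed $H$, this takes polynomial time. Lemma 6 examines at most $n2^K$ candidates, and $d$ can be evaluated slot by slot. The agents in Lemma 2 can be found by trying all $r$-tuples, and Lemma 8 makes at most $m$ replacements. The boundedly many numbers $n_c$ can be found by exhaustive search, minimizing $\max_c|n_c-p(c)|$ subject to (6) and the totals for the types. The remaining steps are greedy procedures, edge colorings and Lemma 5.

We claim that, for some $H$, algorithm $\mathcal A_H$ succeeds with probability at least $1/2$ on every exact instance with $n\ge H$. Otherwise, choose a counterexample for each $H$, and apply Section 5 to this sequence, letting $Y$ grow slowly enough that $Y\le H$. Along the resulting subsequence, the other data are constant, so they are eventually among those tried. This contradicts Lemmas 10 and 11.

Fix such an $H$. If $n\ge H$, repeat $\mathcal A_H$ until it succeeds. Every agent receives at least $(1-7\varepsilon)\hat\mu_i\ge(1-12\varepsilon)\mu_i$.

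If $n<H$, return to the original valuations and disregard the values of agents with share zero. Divide each other $v_i$ by $\hat\mu_i$, cap the goods at $1$, and round down to multiples of $\varepsilon/m$. Maximize the minimum value by dynamic programming, recording each agent's value and her count in the current category. As $\hat\mu_i\le\mu_i$, every agent receives at least $(\alpha^*(I)-\varepsilon)\hat\mu_i\ge(\alpha^*(I)-6\varepsilon)\mu_i$. ∎

## 7 General Matroid Constraints

Cardinality constraints require each bundle to be independent in a partition matroid. In the model of Li and Vetta [19], the matroid may be arbitrary, and goods may be left unallocated, both in an allocation and in the definition of the share. For our instances the two models agree, because feasible bundles always extend to a feasible allocation. Theorem 1 fails in the wider model.

**Theorem 4.** *For every even $n$, there is an instance in this model, with a graphic matroid and $n$ additive agents, in which every allocation gives some agent at most $3/4$ of her MMS.*

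*Proof.* The goods are the edges of a multigraph on the vertices $1,2,3,4$, and the feasible bundles are its forests. The multiplicities and values are as follows.

| Edge | 12 | 34 | 13 | 24 | 14 | 23 |
|---|---|---|---|---|---|---|
| Copies | $n$ | $n$ | $n/2$ | $n/2$ | $n/2$ | $n/2$ |
| Agents $1,\dots,n-1$ | 1 | 0 | 2 | 2 | 1 | 1 |
| Agent $n$ | 0 | 1 | 2 | 2 | 1 | 1 |

Each of the first $n-1$ agents can form $n/2$ spanning stars centered at vertex $1$ and $n/2$ centered at vertex $2$. Agent $n$ can do the same at vertices $3$ and $4$. Every share is therefore at least $4$.

Suppose every agent receives at least $4$. A forest has at most one copy of each edge, so everyone needs value at least $3$ from the last four columns. These columns have total value $3n$. Hence all their goods are allocated, and each agent receives one of value $2$, one of value $1$, and a copy of whichever of $12$ and $34$ she values.

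To avoid a triangle, each of the first $n-1$ agents must hold $\{13,14\}$ or $\{23,24\}$, while agent $n$ must hold $\{13,23\}$ or $\{14,24\}$. The numbers of allocated copies of $13$ and $14$ then differ by one, although both are $n/2$. So some agent receives at most $3$. ∎

The same argument shows that the categories must be common to the agents. Delete the edges $12$ and $34$. Let the first $n-1$ agents have the categories $\{13,23\}$ and $\{14,24\}$, and let agent $n$ have $\{13,14\}$ and $\{23,24\}$, all with threshold $1$. Every share is then $3$, and someone receives at most $2$. A bound of $2/3$ for the wider class of assignment valuations is due to Kulkarni et al. [17].

## 8 Discussion

With many agents, the absence of a common order across categories causes only a vanishing loss. The common categories matter in two places. Ordering within categories lets us serve the early agents (Lemmas 1 and 2). The fact that all goods fit into bundles feasible for everyone gives each agent a reserve template (Lemma 9).

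Several questions remain. Our proof gives no explicit rate of convergence, whereas $n_\varepsilon$ must be at least exponential in $1/\varepsilon$ [10]. We have not improved the worst-case existence guarantee for small $n$, although Theorem 3 would make any such improvement algorithmic, up to $\varepsilon$. The algorithms are of theoretical interest only. Finally, the proof repeatedly discards goods of small value. This is not possible for chores, and we leave that case open.

# Appendix

## A Omitted Proof from Section 4

The proof combines three known devices: rounding one binary digit at a time [21], cutting alternating cycles into short pieces [1], and grouping goods by value [22].

*Proof of Lemma 5.* Choose $J=O(\log m)$ with $2^J\ge m$, and round each $z_i$ down to multiples of $2^{-J}$. Agent $i$ loses at most $w_i$. By (1), Hall's theorem and flow integrality, each slot can spread one unit of weight over its goods, in multiples of $2^{-J}$, so that each good carries total weight at most $1$, counting the vectors $z_i$.

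We obtain a weighted bipartite graph. One side consists of the goods, with capacity $1$. The other consists of the slots, each with total weight exactly $1$, and the pairs $(i,h)$, with capacity $k_h$. The pair $(i,h)$ is joined to $g\in C_h$ with weight $z_i(g)$. We call this a *dust edge* of agent $i$, and give it the value $v_i(g)$.

For $j=J,\dots,1$, we turn multiples of $2^{-j}$ into multiples of $2^{-j+1}$ while preserving these constraints. Call an edge *odd* if its weight is an odd multiple of $2^{-j}$. Decompose the odd edges into cycles and paths, so that each vertex of odd degree ends exactly one path and no other vertex ends any. Slots have even degree.

Put $L_j=2j^2/\varepsilon$. Along each path and cycle, divide the dust edges into consecutive *runs* of exactly $L_j$, leaving fewer than $L_j$ over. Separately, sort the odd dust edges of each agent by decreasing value, and divide them into *batches* of $L_j$, of which the last may be smaller. By Hall's theorem, we can select one edge from every run while selecting at most one from each batch. Round the selected edges down.

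Let $V_i$ be the current fractional value of agent $i$. A selected edge in any batch but her first is worth at most the average of the preceding batch. She therefore loses at most $2^{-j}w_i+V_i/L_j$.

The remaining odd edges form paths and even cycles, each with at most $3L_j$ dust edges. Round each such piece alternately up and down. Both ways of doing so preserve the constraints. Indeed, two edges that were consecutive at a vertex either cancel, or include a selected edge and so cause no increase. No selected edge meets a slot. At the end of an original path, the total weight was an odd multiple of $2^{-j}$, so an increase of $2^{-j}$ respects the integer capacity.

For each piece, record the change in each agent's value under one of its two roundings, divided by $2^{-j}w_i$. This vector has $\ell_1$-norm at most $3L_j$. By the Beck–Fiala theorem, the roundings can be chosen so that each agent $i$ loses at most $6L_j2^{-j}w_i$. Her value after this step is thus at least
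$$(1-1/L_j)V_i-7L_j2^{-j}w_i.$$

We have $\sum_j1/L_j<\varepsilon$ and $1+\sum_j7L_j2^{-j}\le1+84/\varepsilon\le R$. After the last step, all weights are integers, and they describe the required assignment. Every step takes polynomial time. ∎
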